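\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{|#1|}
\newcommand{\unrep}{\operatorname{unrep}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Circ}{\operatorname{Circ}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On the Price of Immunity to Candidate Control in Approval-Based Multiwinner Voting:\\ Chernoff Property \& Minority Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approval voting is immune to destructive control by deleting candidates: a winner never loses her seat because other candidates withdraw. Yang asked whether other natural approval-based multiwinner rules have the Chernoff property, which underlies this immunity. We determine what immunity costs. With $n$ voters and $k<n$ seats, every resolute immune rule sometimes gives no representative to $\lceil (n-k)/2\rceil$ voters who approve a common candidate. A new polynomial-time Chernoff rule attains this bound.

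We then allow a deletion to unseat up to~$d$ winners. Our results cover all deterministic rules that are resolute or that tie only on a nowhere dense set of vote distributions. Even if only deletions of one candidate are considered, such a rule may leave unrepresented a cohesive group of almost a $1/(4d+2)$ fraction of the voters, however many seats there are. So if it satisfies justified representation up to a factor~$\alpha$, a single withdrawal can unseat at least $k/(4\alpha)-1/2$ other winners. If arbitrary deletions are considered and $d<k$, the best approximation ratio for the Chamberlin--Courant score is exactly $(d+1)/k$. The lower bounds use an unbounded pool of candidates, but no neutrality, efficiency, or complexity assumption.
\end{abstract}

\section{Introduction}

The study of election control asks how well a voting rule protects its outcome from an agent who can add or delete voters or candidates~\cite{BTT92,HHR07}. The best possible answer is that the rule is \emph{immune}, meaning that the agent never succeeds. Computational hardness is the fallback for rules that are not. Approval voting (AV) is the standard example of immunity: deleting candidates never turns a remaining winner into a loser.

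For approval-based multiwinner voting (ABMV), Yang~\cite{Yang23} traced this immunity to the \emph{Chernoff property}. He observed that, among the prominent rules he studied, only AV has the property, proved that controlling the others is hard, and asked whether further natural Chernoff rules exist. The question matters because AV may give all seats to a bare majority. Most other ABMV rules were designed to prevent this, and one would like a rule that protects both minorities and elected candidates.

We show that, unless ties are abundant, no immune rule does so. However many seats there are, it ignores a cohesive group of almost half of the voters in some election. We also show that this conflict persists when immunity is relaxed. What a rule can guarantee to minorities is governed by the number of winners that a deletion may unseat, and further seats do not help.

\begin{table}[ht]
\caption{The best guarantees of deterministic ABMV rules with rare ties, a class that includes all resolute rules, for $k$ seats and $0\leq d<k$. A rule is $(\ell,d)$-stable if deleting at most~$\ell$ candidates unseats at most~$d$ winners. It has quota~$q$ if cohesive groups of more than a $q$ fraction of the voters get a representative. The coverage ratio is the approximation ratio for the Chamberlin--Courant score. All entries follow from Theorems~\ref{thm-tradeoff} and~\ref{thm-upper}.}
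\label{tab-summary}
\centering
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}\toprule
 & smallest quota & largest coverage ratio\\ \midrule
immune & $\frac12$ & $\frac1k$\\
$(1,d)$-stable & between $\frac{1}{4d+2}$ and $\frac{1}{d+2}$ & between $\frac{d+1}{k}$ and $\frac{2d+1}{k}$\\
$(\ell,d)$-stable, $k^2\leq\ell\leq\infty$ & between $\frac{1}{2d+2}$ and $\frac{1}{d+2}$ & $\frac{d+1}{k}$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works and Our Main Contributions}

Control was introduced by Bartholdi, Tovey, and Trick~\cite{BTT92}, and its destructive form by Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}. Its complexity was studied for ABMV rules in~\cite{Yang19,Yang23} and for participatory budgeting in~\cite{FJK26}. For ranked ballots, Dutta, Jackson, and Le~Breton~\cite{DJL01} proved impossibility results on the withdrawal of candidates.

The closest work is that of Oh and Peters~\cite{OP26}, who study a requirement of the Chernoff type under the name resignation monotonicity. They show that it is incompatible with justified representation (JR)~\cite{ABC17}, and that fractional committees escape the conflict.\footnote{We describe the main statements of that preprint without having had its text at hand. None of our proofs relies on it.} JR protects groups of size $n/k$. Its failure leaves room for rules that protect groups of size $10n/k$, or of size $n/10$, and for rules that satisfy JR while occasionally unseating one winner. To our knowledge these possibilities were open. For rules with rare ties and large~$k$, we exclude all of them.

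Dong and Peters~\cite{DP25} maintain proportional committees with few changes while candidates arrive and leave. Their algorithms consult the previous committee, which a voting rule cannot do. Brill et al.~\cite{BDI23} invite possibly unavailable candidates adaptively. Robustness to changes in the votes is studied in~\cite{BFK21,FGK26,KSS25}.

Our main contributions are as follows.
\begin{enumerate}
\item[(1)] We determine exactly what resolute immune rules can guarantee. For $n>k$, each of them sometimes leaves a cohesive group of $\lceil (n-k)/2\rceil$ voters unrepresented, and a new polynomial-time Chernoff rule never does worse (Theorems~\ref{thm-finite} and~\ref{thm-spread}). With $1000$ voters and $10$ seats, the bound is $495$ voters. It holds already for elections with at most $k+2$ candidates, drawn from an unbounded pool (Theorem~\ref{thm-local}).
\item[(2)] For rules with rare ties, we determine the trade-off between stability and representation up to a constant factor. For coverage under arbitrary deletions, we determine it exactly (Table~\ref{tab-summary}). In particular, under every such rule satisfying JR, one withdrawal can unseat at least $(k-2)/4$ other winners (Corollary~\ref{cor-withdrawal}).
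\item[(3)] For $n>2k$, we give one explicit election such that every resolute immune rule, even one that distinguishes between voters, ignores a cohesive group of $\lceil n/2\rceil-k$ voters in some restriction of it (Theorem~\ref{thm-kneser}).
\end{enumerate}

Several techniques are borrowed. Using Ramsey's theorem to make an output shift along a cycle is the method by which Yoshida and Zhou~\cite{YZ21} bound the sensitivity of deterministic matching algorithms. To handle ties we replace Ramsey's theorem with a Borsuk-type graph, in the spirit of Erd\H{o}s and Hajnal~\cite{EH67}, and the line digraph argument of Harner and Entringer~\cite{HE72}. Theorem~\ref{thm-kneser} is an analog, for Chernoff choice functions, of Lov\'asz's theorem on Kneser graphs~\cite{Lov78} and of a bound for matroids by Alishahi and Meunier~\cite{AM21}. Its proof uses Greene's point configuration~\cite{Gre02} and collapses in the sense of Wegner~\cite{Weg75}.

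\section{Preliminaries}

We write $[i]=\{1,\dots,i\}$, and $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$ when~$S$ is a set of candidates. For $F\subseteq\Z_p$, the set $F+j$ is the translate of~$F$ by~$j$. A \emph{cyclic interval} is a set of consecutive elements of~$\Z_p$, and its length is its cardinality.

\subsection{Approval-Based Multiwinner Voting}

Candidates come from a countably infinite pool with a fixed linear order~$\rhd$. An \emph{election} $(C,V)$ consists of a finite set~$C$ of candidates and a multiset~$V$ of $n\geq1$ votes, each a subset of~$C$. Each vote is cast by its own voter. For $C'\subseteq C$, the \emph{restriction} $(C',V)$ intersects every vote with~$C'$. Votes that become empty are kept. We write $V(c)$ for the set of voters approving~$c$, and $V(I)=\bigcup_{c\in I}V(c)$.

The committee size $k\geq1$ is fixed throughout. A \emph{rule}~$\varphi$ maps every election with at least~$k$ candidates to a nonempty collection of $k$-subsets of~$C$, the \emph{winning committees}. A \emph{winner} is a member of some winning committee. The rule is \emph{resolute} if the winning committee is always unique. As in~\cite{Yang23}, rules are deterministic and see the votes as a multiset. They may use the names of the candidates in any way.

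The \emph{vote distribution} of $(C,V)$ is the law of a uniformly random vote in~$V$, a point of the probability simplex over~$2^C$. Two elections on~$C$ are \emph{$\delta$-close} if their vote distributions have total variation distance at most~$\delta$.

\subsection{Some Axiomatic Properties of ABMV Rules}

A group of voters is \emph{cohesive} if its members approve a common candidate. The size of the largest cohesive group without a representative in a committee~$w$ is
\[\unrep(w)=\max_{c\in C}\abs{V(c)\setminus V(w)}.\]
The \emph{coverage} of~$w$ is $\abs{V(w)}$, which is its Chamberlin--Courant score.

\begin{description}
\item[Quota] A rule has quota~$q$ if every election has a winning committee~$w$ with $\unrep(w)\leq qn$.
\item[$\alpha$-JR] For $\alpha\geq1$, a rule satisfies $\alpha$-JR if every election has a winning committee~$w$ with $\unrep(w)<\alpha n/k$. JR is the case $\alpha=1$.
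\item[Coverage ratio] A rule has coverage ratio~$\rho$ if every election has a winning committee whose coverage is at least~$\rho$ times the largest coverage of a $k$-committee.
\item[Chernoff] (\cite{Che54,Yang23}) For every winning committee~$w$ of $(C,V)$ and every $C'\subseteq C$ with $\abs{C'}\geq k$, some winning committee of $(C',V)$ contains $w\cap C'$.
\item[Rare ties] For every~$C$, the vote distributions of the elections on~$C$ with more than one winning committee form a nowhere dense subset of the simplex.
\end{description}

Asking for only one good winning committee makes our lower bounds stronger. AV has quota $1/2$ and coverage ratio~$1/k$ (see~\cite{LS20} for the latter).

Every resolute rule has rare ties. So do satisfaction approval voting, its net variant, and every $\omega$-Thiele rule with $\omega(1)>0$, as defined in~\cite{Yang23}. Indeed, under these rules the normalized score difference of two committees $w\neq w'$ is linear in the vote distribution. It is nonzero at the vote~$\{c\}$ for $c\in w\setminus w'$, so ties lie in finitely many proper hyperplanes.

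\subsection{Immunity and Stability}

Deleting $D\subseteq C$, where $\abs{C\setminus D}\geq k$, \emph{unseats} a candidate $c\notin D$ if~$c$ is a winner of $(C,V)$ but not of $(C\setminus D,V)$.

\begin{description}
\item[Stability] A rule is \emph{$(\ell,d)$-stable} if no deletion of at most~$\ell$ candidates unseats more than~$d$ candidates. We allow $\ell=\infty$.
\end{description}

In destructive control by deleting candidates (DCDC), an agent wants no member of a set~$J$ to be a winner, and may delete candidates outside~$J$. Taking~$J$ to be a singleton shows that a rule is immune to DCDC exactly when no deletion unseats anybody. Since candidates can be deleted one at a time, this is equivalent to $(1,0)$-stability. We call such rules \emph{immune}. Chernoff rules are immune~\cite{Yang23}. For resolute rules, immunity and the Chernoff property coincide, and both are equivalent to immunity to constructive control by adding candidates.

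A \emph{selection function} on a finite set~$X$ assigns a $k$-subset $f(S)\subseteq S$ to every $S\subseteq X$ with $\abs{S}\geq k$. A resolute rule and an election on~$X$ define one, by applying the rule to all restrictions.

\subsection{Useful Known Results}

\begin{description}
\item[Ramsey's theorem~\cite{Ram30}] If the $L$-subsets of an infinite set are colored with finitely many colors, then there is an infinite subset all of whose $L$-subsets have the same color.

\item[Concentration~\cite{McD89}] If each of $A,B\subseteq\Z_p^D$ contains at least a $1/r$ fraction of all points, then some point of~$A$ and some point of~$B$ differ in at most $\sqrt{2D\ln r}$ coordinates. (Let~$g$ be the Hamming distance from a random point to~$A$. McDiarmid's inequality bounds both tails of $g-\mathbb{E}g$ at distance~$t$ by $e^{-2t^2/D}$. So both~$0$ and $\min_B g$ are within $\sqrt{(D\ln r)/2}$ of~$\mathbb{E}g$.)

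\item[Edmonds--Rota theorem~{\cite[Section~11.1]{Oxl11}}] Let~$g$ be an integer-valued, nondecreasing, submodular function on the subsets of a finite set. The sets~$I$ with $\abs{J}\leq g(J)$ for all nonempty $J\subseteq I$ are the independent sets of a matroid.

\item[Borsuk--Ulam theorem~\cite{Mat03}] There is no continuous odd map $S^{j}\to S^{j-1}$. We also use that every continuous map $S^{i}\to S^{j}$ with $i<j$ extends to the ball bounded by~$S^i$.
\end{description}

\section{Circular Elections}

Our main lower bounds come from one family of elections. For $1\leq h\leq p$, the \emph{circular election} $\Circ(p,h)$ on a sequence of distinct candidates $c_0,\dots,c_{p-1}$ has one voter for each $x\in\Z_p$. Voter~$x$ approves~$c_t$ if and only if $x\in\{t,t+1,\dots,t+h-1\}$ modulo~$p$.

Let $C=\{c_0,\dots,c_{p-1}\}$ and $1\leq\ell\leq p-k$. The \emph{windows} are the sets
\[C_j=\{c_j,c_{j+1},\dots,c_{j+p-\ell-1}\},\qquad 0\leq j\leq\ell.\]
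Each arises from~$C$ by deleting~$\ell$ candidates whose indices form a cyclic interval. A selection function~$f$ \emph{$\ell$-slides} on the sequence if there is a $k$-set $W\subseteq\{0,\dots,p-\ell-1\}$ with
\[f(C_j)=\{c_{t+j}: t\in W\}\qquad\text{for all }0\leq j\leq\ell.\]

\begin{example}
Take $\Circ(12,3)$ with $k=4$ and $c_0\rhd\dots\rhd c_{11}$. Sequential proportional approval voting elects $\{c_0,c_3,c_6,c_9\}$, with or without~$c_{11}$. Without~$c_0$ it elects $\{c_1,c_4,c_7,c_{10}\}$. The rule $1$-slides, and deleting~$c_0$ unseats all other winners.
\end{example}

We show that every resolute rule slides on a suitable sequence, and that a sliding rule can be stable only if its winners are crowded together.

\begin{lemma}
\label{lem-ramsey}
For every resolute rule and all $p,h,\ell$ as above, there are candidates $c_0,\dots,c_{p-1}$ such that the selection function of the rule in $\Circ(p,h)$ $\ell$-slides on them.
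\end{lemma}

\begin{proof}
Let $L=p-\ell$. For candidates $a_0\rhd\dots\rhd a_{L-1}$, consider the election with one voter for each $x\in\Z_p$, in which~$x$ approves~$a_t$ if and only if $x\in\{t,\dots,t+h-1\}$. Color $\{a_0,\dots,a_{L-1}\}$ with the set of indices of the winners. By Ramsey's theorem, there are $c_0\rhd\dots\rhd c_{p-1}$ all of whose $L$-subsets have the same color~$W$. After renaming each voter~$x$ as $x-j$, the restriction of $\Circ(p,h)$ to~$C_j$ is the election that defines the color of~$C_j$. Renaming voters does not change the multiset of votes, so the winners have indices $W+j$.
\end{proof}

\begin{lemma}
\label{lem-crowded}
Suppose that~$f$ $\ell$-slides on $c_0,\dots,c_{p-1}$, and that $\abs{(f(C)\cap C_j)\setminus f(C_j)}\leq d$ for every window~$C_j$. Let $F\subseteq\Z_p$ be the set of indices of $f(C)$.
\begin{enumerate}
\item[(a)] If $\ell=1$, then~$F$ is a union of at most $2d+1$ cyclic intervals of total length~$k$.
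\item[(b)] If $\ell=k^2$, then~$F$ lies in a union of at most $d+1$ cyclic intervals of total length at most $k^2+d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two windows omit $c_{p-1}$ and~$c_0$, respectively. So there are sets $E_0,E_1$ of size at most~$d$ with
\[F\subseteq W\cup\{p-1\}\cup E_0\qquad\text{and}\qquad F\subseteq (W+1)\cup\{0\}\cup E_1.\]
Translating the first inclusion by one gives
\[F\cup(F+1)\subseteq (W+1)\cup\{0\}\cup(E_0+1)\cup E_1.\]
The right side has at most $k+2d+1$ elements, so $\abs{(F+1)\setminus F}\leq2d+1$. As $F\neq\Z_p$, the number of maximal cyclic intervals in~$F$ equals $\abs{(F+1)\setminus F}$.

(b) If~$F$ meets $W+j$, then~$j$ is the difference of an element of~$F$ and an element of~$W$. There are at most~$k^2$ such differences and $k^2+1$ windows. So $f(C)\cap f(C_j)=\emptyset$ for some~$j$, and hence $\abs{f(C)\cap C_j}\leq d$. The other members of $f(C)$ lie in $C\setminus C_j$, whose indices form a cyclic interval of length~$k^2$.
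\end{proof}

\begin{lemma}
\label{lem-gap}
Let~$w$ be a committee of $\Circ(p,h)$ whose indices lie in a union of at most~$R$ cyclic intervals of total length at most~$\lambda$. Then $\abs{V(w)}\leq\lambda+Rh$. If $p-\lambda>R(2h-2)$, then $\unrep(w)=h$.
\end{lemma}

\begin{proof}
The candidates in an interval of length~$a$ cover at most $a+h-1$ voters, which gives the first bound. The complement of the union has at least $p-\lambda$ elements and consists of at most~$R$ cyclic intervals. If $p-\lambda>R(2h-2)$, one of them contains $2h-1$ consecutive indices. Let~$t$ be the middle one. No index of~$w$ is within distance $h-1$ of~$t$, so none of the~$h$ voters of~$c_t$ approves a member of~$w$.
\end{proof}

\begin{theorem}
\label{thm-finite}
For every resolute $(1,d)$-stable rule and every $n>k$, there is an election with~$n$ voters and~$n$ candidates whose winning committee~$w$ satisfies
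\[\unrep(w)\geq\left\lceil\frac{n-k}{4d+2}\right\rceil.\]
Stability is needed only in elections with~$n$ voters.
\end{theorem}

\begin{proof}
Let $R=2d+1$ and $h=\lceil(n-k)/(2R)\rceil$, so that $n-k>R(2h-2)$. Apply Lemma~\ref{lem-ramsey} with $p=n$ and $\ell=1$, then Lemma~\ref{lem-crowded}(a), and then Lemma~\ref{lem-gap} with $\lambda=k$.
\end{proof}

\section{Immune Rules}

\subsection{An Optimal Chernoff Rule}

For $d=0$, Theorem~\ref{thm-finite} gives the bound $\lceil(n-k)/2\rceil$. We now match it. Put
\[s=1+\max\left\{0,\left\lceil\frac{n-k}{2}\right\rceil\right\}.\]
Call a set~$I$ of candidates \emph{spread} if $\abs{V(J)}\geq\abs{J}+s-1$ for every nonempty $J\subseteq I$.

\begin{description}
\item[Spread approval voting] Order the candidates by decreasing number of approvals, breaking ties by~$\rhd$. Starting from $B=\emptyset$, scan them in this order, and add~$c$ to~$B$ whenever $\abs{B}<k$ and $B+c$ is spread. Elect~$B$ together with the first $k-\abs{B}$ candidates outside~$B$.
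\end{description}

\begin{theorem}
\label{thm-spread}
Spread approval voting is resolute, runs in polynomial time, and has the Chernoff property. Its winning committee~$w$ always satisfies $\unrep(w)\leq\max\{0,\lceil(n-k)/2\rceil\}$. For all~$n$ and~$k$, no resolute immune rule has a better bound.
\end{theorem}

\begin{proof}
Suppose that~$B$ is spread. By Hall's theorem, $B+c$ is spread if and only if distinct approving voters can be assigned to its members so that~$c$ receives~$s$ voters and every member of~$B$ receives one. This is a bipartite matching problem, so the rule runs in polynomial time.

The function $J\mapsto\abs{V(J)}-s+1$ is nondecreasing and submodular. By the Edmonds--Rota theorem and truncation, the spread sets of size at most~$k$ form a matroid, and~$B$ is its greedy basis. A candidate belongs to~$B$ if and only if the candidates scanned before it do not span it.

Let $C'\subseteq C$ with $\abs{C'}\geq k$, and let~$B'$ be the set computed for $(C',V)$. Deleting candidates changes neither~$s$ nor the relative order of the others, and it restricts the matroid to~$C'$. Hence $B\cap C'\subseteq B'$ and $\abs{B'}\leq\abs{B}$. Consider a winner $c\in C'\setminus B'$ of $(C,V)$. It lies outside~$B$, so it is among the first $k-\abs{B}$ members of $C\setminus B$. As $C'\setminus B'\subseteq C\setminus B$, it is among the first $k-\abs{B'}$ members of $C'\setminus B'$. So every winner in~$C'$ remains a winner, which is the Chernoff property.

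Suppose that $\abs{V(c)\setminus V(w)}\geq s$ for some~$c$. Then $c\notin B$, and $B+c$ is spread, since
\[\abs{V(J+c)}\geq\abs{V(J)}+s\geq\abs{J}+s\qquad\text{for every }J\subseteq B.\]
As~$c$ was rejected, $\abs{B}=k$, and so $\abs{V(B)}\geq k+s-1$. Counting also the~$s$ uncovered voters gives $n\geq k+2s-1>n$, a contradiction. Thus $\unrep(w)\leq s-1$. Optimality is trivial for $n\leq k$ and is Theorem~\ref{thm-finite} for $n>k$.
\end{proof}

\begin{corollary}
A resolute immune rule that satisfies JR in all elections with~$n$ voters and~$k$ seats exists if and only if $k\leq2$, or $n\leq k+2$, or $(n,k)=(7,3)$.
\end{corollary}

\begin{proof}
Let $u=\max\{0,\lceil(n-k)/2\rceil\}$. By Theorem~\ref{thm-spread}, such a rule exists if and only if $ku<n$. This holds if $k\leq2$, and it holds if $u\leq1$, that is, if $n\leq k+2$. For $k\geq3$ and $u\geq2$, the inequalities $ku<n\leq k+2u$ give $(k-2)(u-1)<2$. This forces $k=3$, $u=2$, and $n=7$, where $ku<n$ does hold.
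\end{proof}

\subsection{Few Candidates}

A deletion can unseat somebody only if there are at least $k+2$ candidates. The lower bound already applies at this size.

\begin{theorem}
\label{thm-local}
Let~$\varphi$ be resolute and let $n>k$. Suppose that deleting one candidate unseats nobody in any election with~$n$ voters and $k+2$ candidates. Then there is an election with~$n$ voters and $k+1$ candidates whose winning committee~$w$ satisfies $\unrep(w)\geq\lceil(n-k)/2\rceil$.
\end{theorem}

\begin{proof}
Fix an election $(C,V)$ with~$n$ voters. For a $(k+1)$-set $T\subseteq C$, let $\operatorname{lose}(T)$ be the candidate not elected in $(T,V)$. By assumption, the $k$ winners of a $(k+2)$-set lose in none of its $(k+1)$-subsets. Thus
\begin{equation}
\label{eq-two}
\text{$\operatorname{lose}$ takes at most two values on the $(k+1)$-subsets of any $(k+2)$-set.}
\end{equation}

\begin{claim}
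\label{claim-local}
Exactly~$k$ candidates of~$C$ lose in no $(k+1)$-subset of~$C$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-local}.}
We first find a $k$-set~$w$ with $\operatorname{lose}(w+x)=x$ for all $x\in C\setminus w$. We add the candidates one at a time, starting from any $k$-set. Suppose that~$w$ works for the candidates added so far, and that~$e$ is new. Let $y=\operatorname{lose}(w+e)$ and $w'=w+e-y$. Then $\operatorname{lose}(w'+y)=y$. For an earlier candidate $x\notin w$, the two values in~\eqref{eq-two} for $w+e+x$ are~$x$ and~$y$. As $y\notin w'+x$, we get $\operatorname{lose}(w'+x)=x$. So~$w'$ works.

It remains to show that $\operatorname{lose}(T)\notin w$ for every $(k+1)$-set~$T$. We use induction on $\abs{T\setminus w}$, the case $\abs{T\setminus w}=1$ being settled. If $\abs{T\setminus w}\geq2$, choose $a\in w\setminus T$. For each $x\in T\setminus w$, induction shows that $\operatorname{lose}(T+a-x)$ is a member of $T\setminus w$ other than~$x$. Applying this to any~$x$ gives a value~$y$, and applying it to~$y$ gives a value $z\neq y$. By~\eqref{eq-two} for $T+a$, we have $\operatorname{lose}(T)\in\{y,z\}\subseteq T\setminus w$. This proves the claim.
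\medskip

Let~$\varphi'$ elect the $k$ candidates from Claim~\ref{claim-local} in elections with~$n$ voters, and agree with~$\varphi$ otherwise. In elections with~$n$ voters, no deletion unseats a winner of~$\varphi'$, since it only removes $(k+1)$-subsets. Theorem~\ref{thm-finite} gives an election $(C,V)$, its $\varphi'$-winning committee~$w$, and a candidate~$c$ with $\abs{V(c)\setminus V(w)}\geq\lceil(n-k)/2\rceil$. Since $\operatorname{lose}(w+c)=c$, the rule~$\varphi$ elects~$w$ in $(w+c,V)$.
\end{proof}

\subsection{Rules That Distinguish Between Voters}

Lemma~\ref{lem-ramsey} renames voters and may need a very large pool. At a loss of about $k/2$ voters, both features can be avoided. Let~$X$ be the set of all $s$-subsets of~$[n]$, where~$s$ is now any positive integer, and let voter~$i$ approve $c\in X$ if and only if $i\in c$. The next theorem applies to this election with $s=\lceil n/2\rceil-k$.

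\begin{theorem}
\label{thm-kneser}
Let $n\geq2k+2s-1$, and let~$f$ be a selection function on~$X$ such that $f(S)\cap S'\subseteq f(S')$ whenever $S'\subseteq S$ and $\abs{S'}\geq k$. Then there are $S\subseteq X$ and $c\in S$ such that~$c$ is disjoint from every member of $f(S)$.
\end{theorem}

\begin{proof}
Put $f(S)=S$ for $\abs{S}<k$, so that the hypothesis holds for all $S'\subseteq S$. Assume that the conclusion fails. We construct a continuous odd map $S^{2k}\to S^{2k-1}$.

The hypothesis gives $f(S\cup S')\subseteq f(S)\cup f(S')$. So for each $A\subseteq X$ there is a largest set~$S$ with $f(S)\subseteq A$, which we call $\cl(A)$. The operator~$\cl$ is monotone, $A\subseteq\cl(A)$, and $\cl(\emptyset)=\emptyset$. For $P=\cl(A)$ we have
\begin{equation}
\label{eq-fiber}
\cl(A')=P\quad\Longleftrightarrow\quad f(P)\subseteq A'\subseteq P.
\end{equation}
The forward implication is clear. For the converse, let $P'=\cl(A')$. From $f(P)\subseteq A'$ we get $P\subseteq P'$. Moreover $f(P')\subseteq A'\subseteq P$, so the hypothesis gives $f(P')\subseteq f(P)\subseteq A$. Thus $P'\subseteq P$. Our assumption, applied to $S=\cl(A)$, also gives
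\begin{equation}
\label{eq-sep}
c\notin\cl(A)\quad\text{whenever $c$ is disjoint from every member of $A$.}
\end{equation}

Call $(A,B)$ a \emph{face} if $A\cap\cl(B)=B\cap\cl(A)=\emptyset$. Faces are closed under taking subsets of~$A$ and~$B$, and under exchanging~$A$ and~$B$. They form a simplicial complex~$\Delta$ with vertices in $X\times\{+,-\}$. We realize~$\Delta$ as the set of $y\in\mathbb{R}^X$ with $\|y\|_1=1$ for which $(\{c:y_c>0\},\{c:y_c<0\})$ is a face.

\begin{claim}
\label{claim-odd}
There is a continuous odd map $\Delta\to S^{2k-1}$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-odd}.}
The \emph{type} of a face $(A,B)$ is $(\cl(A),\cl(B))$. Let~$\Delta_j$ be the subcomplex of faces with $\abs{\cl(A)}+\abs{\cl(B)}\leq j$. Its realization is empty for $j=0$. We extend an odd map from $\Delta_{j-1}$ to~$\Delta_j$.

Let $(P,Q)$ be a type that occurs and has $\abs{P}+\abs{Q}=j\geq1$. By~\eqref{eq-fiber}, the faces of this type are exactly those that contain $\sigma=(f(P),f(Q))$ and are contained in $\tau=(P\setminus Q,Q\setminus P)$. In particular, $P\neq Q$, and~$\sigma$ has between~$1$ and~$2k$ vertices. The simplex~$\tau$ meets $\Delta_{j-1}$ in the subcomplex~$\Lambda$ of its faces that do not contain~$\sigma$.

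If $\sigma=\tau$, then~$\Lambda$ is the boundary of~$\tau$. It is empty or a sphere of dimension at most $2k-2$, so the map extends to~$\tau$. If $\sigma\neq\tau$, choose a vertex~$v$ of~$\tau$ outside~$\sigma$. Given a point of~$\tau$, let~$\mu$ be its smallest barycentric coordinate on~$\sigma$. Subtract~$\mu$ from every coordinate on~$\sigma$, and add $\abs{\sigma}\mu$ to the coordinate of~$v$. This retracts~$\tau$ onto~$\Lambda$, so the map again extends.

The simplices~$\tau$ of different types with the same~$j$ meet only inside $\Delta_{j-1}$. We therefore extend the map as above for one of $(P,Q)$ and $(Q,P)$, and by oddness for the other. This proves the claim.
\medskip

Choose $v_1,\dots,v_n\in\mathbb{R}^{2k+1}$ so that any $2k+1$ of them are linearly independent. For $x\in S^{2k}$ and $c\in X$, define
\[\beta_c(x)=\max\Bigl\{0,\min_{i\in c}\langle x,v_i\rangle\Bigr\},\qquad y_c(x)=\beta_c(x)-\beta_c(-x).\]
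At least $n-2k\geq2s-1$ of the numbers $\langle x,v_i\rangle$ are nonzero. So~$s$ of them have the same sign, and $y(x)\neq0$. If $y_c(x)>0>y_{c'}(x)$, then~$c$ and~$c'$ are disjoint. By~\eqref{eq-sep}, $x\mapsto y(x)/\|y(x)\|_1$ is a continuous odd map $S^{2k}\to\Delta$. Together with Claim~\ref{claim-odd}, this contradicts the Borsuk--Ulam theorem.
\end{proof}

\section{Rules That Unseat Few Winners}

We now prove the bounds in Table~\ref{tab-summary}. Lemma~\ref{lem-ramsey} does not apply to irresolute rules, which may tie in circular elections. We therefore build one election on which \emph{every} selection function slides, up to a small error in the votes. Ties can then be removed by perturbing this election.

\subsection{A Universal Election}

\begin{lemma}
\label{lem-universal}
Let $1\leq h\leq p$, $1\leq\ell\leq p-k$, and $0<\delta<1$. There is an election $(X,V)$ with the following property. For every selection function~$f$ on~$X$, there are distinct $c_0,\dots,c_{p-1}\in X$ on which~$f$ $\ell$-slides, and the restriction of $(X,V)$ to them is $\delta$-close to $\Circ(p,h)$.
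\end{lemma}

\begin{proof}
Let $\eta=\delta/p$, and let~$D$ be a large integer, chosen below. We identify the candidates with $X=\Z_p^D$. There is one voter for each $(i,a)\in[D]\times\Z_p$, and she approves $z\in X$ if and only if $a-z(i)\in\{0,\dots,h-1\}$.

Define a digraph on~$X$ with an arc $z\to z'$ if $z'(i)=z(i)+1$ for all but at most~$\eta D$ coordinates~$i$. A \emph{$j$-walk} is a directed walk with~$j$ vertices. Consider a $j$-walk $c_0,\dots,c_{j-1}$ with $j\leq p$. For at least $(1-\delta)D$ coordinates~$i$, we have $c_t(i)=c_0(i)+t$ for all~$t$. In particular, the vertices of the walk are distinct. If $j=p$ and~$i$ is such a coordinate, then voter $(i,a)$ votes on $c_0,\dots,c_{p-1}$ exactly as voter $a-c_0(i)$ does in $\Circ(p,h)$. So every $p$-walk gives a restriction that is $\delta$-close to $\Circ(p,h)$. It remains to find a $p$-walk on which~$f$ slides.

Call a labeling of the $j$-walks \emph{proper} if, in every $(j+1)$-walk, the first~$j$ vertices and the last~$j$ vertices receive different labels.

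\begin{claim}
\label{claim-vertices}
If $D\geq2\eta^{-2}\ln r$, then the $1$-walks have no proper labeling with~$r$ labels.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-vertices}.}
Some label class~$A$ contains at least a $1/r$ fraction of~$X$, and so does its translate by $\mathbf{1}=(1,\dots,1)$. By concentration, there are $z,z'\in A$ such that $z+\mathbf{1}$ and~$z'$ differ in at most $\sqrt{2D\ln r}\leq\eta D$ coordinates. Then $z\to z'$ is an arc inside~$A$.

\begin{claim}
\label{claim-line}
For $j\geq2$, a proper labeling of the $j$-walks with~$r$ labels yields a proper labeling of the $(j-1)$-walks with~$2^r$ labels.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-line}.}
Label each $(j-1)$-walk with the set of labels of the $j$-walks that begin with it. The label of a $j$-walk $z_1,\dots,z_j$ belongs to the set of $z_1,\dots,z_{j-1}$. By properness, it does not belong to the set of $z_2,\dots,z_j$.
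\medskip

Let $L=p-\ell$. Color each $L$-walk with the set of positions of the $k$ vertices that~$f$ selects from its vertex set. The \emph{height} of an $L$-walk is the largest~$g$ such that it is the beginning of an $(L+g)$-walk in which all $g+1$ subwalks of~$L$ consecutive vertices have the same color.

Suppose that~$f$ $\ell$-slides on no $p$-walk. Then all heights are smaller than~$\ell$. If the two $L$-subwalks of an $(L+1)$-walk have the same color, the first has the larger height. So color and height together form a proper labeling of the $L$-walks with at most $\ell2^p$ labels. Applying Claim~\ref{claim-line} $L-1$ times gives a proper labeling of the $1$-walks with~$r$ labels, where~$r$ depends only on~$p$ and~$\ell$. Choosing $D\geq2\eta^{-2}\ln r$ contradicts Claim~\ref{claim-vertices}.
\end{proof}

\begin{lemma}
\label{lem-ties}
Let~$\varphi$ have rare ties, and let $p,h,\ell,\delta$ be as in Lemma~\ref{lem-universal}. There is an election on candidates $c_0,\dots,c_{p-1}$ that is $\delta$-close to $\Circ(p,h)$, in which every restriction to at least~$k$ candidates has a unique winning committee, and in which the resulting selection function $\ell$-slides.
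\end{lemma}

\begin{proof}
Take $(X,V)$ from Lemma~\ref{lem-universal} with $\delta/2$ in place of~$\delta$. For $S\subseteq X$ with $\abs{S}\geq k$, let~$T_S$ be the closure of the set of vote distributions of tied elections on~$S$. It has empty interior. Restricting votes to~$S$ is an affine map from the simplex over~$2^X$ onto the simplex over~$2^S$. Such a map sends nonempty open sets to sets with nonempty interior. So the preimage of~$T_S$ is closed and nowhere dense.

There are finitely many~$S$. Hence some rational distribution within $\delta/2$ of that of~$V$ avoids all these preimages. Let~$V'$ be a multiset of votes with this distribution. Every $(S,V')$ has a unique winning committee $f(S)$. Apply Lemma~\ref{lem-universal} to~$f$, and restrict $(X,V')$ to the resulting candidates. Since restriction does not increase total variation distance, this election is $\delta$-close to $\Circ(p,h)$.
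\end{proof}

\subsection{Lower Bounds}

\begin{theorem}
\label{thm-tradeoff}
Let~$\varphi$ be a rule with rare ties that has quota~$q$ and coverage ratio~$\rho$, and let $d\geq0$ be an integer.
\begin{enumerate}
\item[(a)] If~$\varphi$ is $(1,d)$-stable, then $q\geq\frac{1}{4d+2}$ and $\rho\leq\frac{2d+1}{k}$.
\item[(b)] If~$\varphi$ is $(k^2,d)$-stable, then $q\geq\frac{1}{2d+2}$ and $\rho\leq\frac{d+1}{k}$.
\end{enumerate}
Moreover, this holds even if stability is required only when the winning committee is unique both before and after the deletion.
\end{theorem}

\begin{proof}
Let $(\ell,R,\lambda)=(1,2d+1,k)$ in case~(a), and $(\ell,R,\lambda)=(k^2,d+1,k^2+d)$ in case~(b). Let~$h$ be large and~$\delta$ small. For the values of~$p$ chosen below, take the election of Lemma~\ref{lem-ties}, with~$n$ voters and unique winning committee~$w$. By stability and Lemma~\ref{lem-crowded}, the indices of~$w$ lie in at most~$R$ cyclic intervals of total length at most~$\lambda$. The fraction of votes with any given property differs by at most~$\delta$ from the corresponding fraction in $\Circ(p,h)$.

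For the quota, choose $p=2Rh+\lambda$. Lemma~\ref{lem-gap} gives
\[q\geq\frac{\unrep(w)}{n}\geq\frac{h}{2Rh+\lambda}-\delta.\]
For the coverage ratio, choose $p=kh$. The committee $\{c_0,c_h,\dots,c_{(k-1)h}\}$ covers all voters of $\Circ(p,h)$, and hence at least $(1-\delta)n$ voters of our election. Lemma~\ref{lem-gap} gives
\[\rho(1-\delta)\leq\frac{\abs{V(w)}}{n}\leq\frac{\lambda+Rh}{kh}+\delta.\]
Letting $h\to\infty$ and $\delta\to0$ yields $q\geq1/(2R)$ and $\rho\leq R/k$.
\end{proof}

\begin{corollary}
\label{cor-withdrawal}
Let~$\varphi$ be a rule with rare ties.
\begin{enumerate}
\item[(a)] If~$\varphi$ has a quota below $1/2$ or a coverage ratio above $1/k$, then it is not immune to DCDC, and hence it fails the Chernoff property.
\item[(b)] If~$\varphi$ satisfies $\alpha$-JR, then in some election the deletion of one candidate unseats at least $\frac{k}{4\alpha}-\frac12$ winners. The winning committee is unique before and after the deletion.
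\end{enumerate}
\end{corollary}

\begin{proof}
Part~(a) is Theorem~\ref{thm-tradeoff}(a) with $d=0$. For~(b), let $d\leq k$ be the largest number of winners unseated by a single deletion with unique winning committees before and after. The rule has quota $\alpha/k$, so $\alpha/k\geq1/(4d+2)$.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}
\label{thm-upper}
For every integer~$d$ with $0\leq d<k$, there is a resolute $(\infty,d)$-stable rule with quota $\frac{1}{d+2}$ and coverage ratio $\frac{d+1}{k}$.
\end{theorem}

\begin{proof}
Let~$G$ be a $(d+1)$-subset of~$C$ of maximum coverage, with ties broken by a fixed linear order on the $(d+1)$-subsets of the pool. The winning committee~$w$ consists of~$G$ and the first $k-d-1$ members of $C\setminus G$ under~$\rhd$.

A random $(d+1)$-subset of any $k$-committee covers each voter of that committee with probability at least $(d+1)/k$. This gives the coverage ratio.

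Suppose that $\abs{V(c)\setminus V(w)}=t>0$. Replacing a member of~$G$ by~$c$ does not increase the coverage. So each member of~$G$ is approved by at least~$t$ voters who approve no other member of~$G$. Counting these voters and the~$t$ uncovered ones gives $(d+2)t\leq n$.

Finally, restrict the election to~$C'$ with $\abs{C'}\geq k$. If $G\subseteq C'$, then~$G$ is chosen again and nobody is unseated. Otherwise, pick $g\in G\setminus C'$, and let~$P$ consist of the first $k-d-1$ members of $C-g$ under~$\rhd$. In every election, the rule elects the first $k-d-1$ candidates, and it does so even if one member of~$G$ is skipped in this count. Hence $P\subseteq w$. The members of $P\cap C'$ are among the first $k-d-1$ members of~$C'$, so they remain winners. Only the~$d$ members of $w\setminus(P+g)$ can be unseated.
\end{proof}

With $d=\lceil k/\alpha\rceil-1$, this rule satisfies $\alpha$-JR and always unseats fewer than $k/\alpha$ winners. So the order of magnitude in Corollary~\ref{cor-withdrawal}(b) is optimal.

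\section{Concluding Remarks}

\subsection{Summary of Our Main Contribution}

We have answered Yang's question for rules with rare ties. There are Chernoff rules other than AV, and spread approval voting gives the best guarantee on unrepresented groups among resolute ones. As the number of voters grows, however, none of them improves on the quota $1/2$ or the coverage ratio $1/k$ of AV. If a deletion may unseat $d<k$ winners, the best guarantees are, up to constant factors, those obtainable with only $d+1$ seats. For rules that protect minorities, immunity to deleting candidates is therefore out of reach, and hardness results such as those of~\cite{Yang19,Yang23} cannot be improved to immunity by redesigning the rule.

\subsection{Remarks on the Assumptions}

\paragraph{Ties} Some restriction on ties is necessary for our results on immunity. Consider the rule that returns all committees~$w$ with $\unrep(w)\leq n/k$. Start from any candidate and add $k-1$ candidates greedily by coverage. If a cohesive group of size~$t$ remains unrepresented, then each greedy step covered at least~$t$ new voters, so $kt\leq n$. Hence every candidate is always a winner. This rule is immune and has quota $1/k$, but it excludes nobody.

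\paragraph{Anonymity} Lemma~\ref{lem-universal} holds for arbitrary selection functions. So the bounds of Theorem~\ref{thm-tradeoff} also hold for resolute rules that distinguish between voters, even if they know the approvals of the deleted candidates.

\paragraph{Size of the elections} The election in Lemma~\ref{lem-universal} is very large. For resolute rules, Theorem~\ref{thm-finite} applies to every $n>k$. If a resolute rule uses names only through the order~$\rhd$, then all sets in the proof of Lemma~\ref{lem-ramsey} have the same color, and a pool of~$n$ candidates suffices for that theorem.

\subsection{Future Research}

For $d\geq1$, the bounds on the quota in Table~\ref{tab-summary} differ by a constant factor, as do those on coverage under single deletions. We do not know the exact values. Nor do we know the best quota of Chernoff rules with abundant ties. Finally, our results do not cover randomized rules. Can a lottery over committees that satisfy JR up to a constant factor be chosen so that no deletion lowers the winning probability of a remaining candidate?

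\end{document}
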